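# Popular MOEAs Forget Slowly: Proven Approximation Guarantees for General Classes of Bi-Objective Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Runtime analysis has begun to explain how practical multi-objective evolutionary algorithms (MOEAs) approximate exponentially large Pareto fronts. Li, Zhang, Zheng, and Doerr showed that the NSGA-II (with current crowding distance), NSGA-III, SMS-EMOA, and SPEA2 with population size $N$ find an additive $\varepsilon$-approximation of the LargeFront benchmark in $O(Nn\log n)$ expected evaluations. This result concerns one function and one accuracy. We remove both restrictions. We prove that on *every* bi-objective problem these algorithms lose quality only slowly, provided, for the NSGA-III, that its ideal point is suitably initialized. We then give a general approximation theorem that tolerates such losses. With polynomial population sizes and runtimes, the four algorithms approximate LargeFront to any polynomially small error, and every pair of linear functions up to essentially half the largest weight. They also find bicriteria $(1-1/e)$-approximations for monotone submodular functions with real costs, for all budgets at once. In contrast, on a linear instance where they reach error $1$, the GSEMO needs $e^{\Omega(n)}$ evaluations to reach error $n/4$. For the original task, we extend the $O(Nn\log n)$ bound to the classic and the steady-state NSGA-II, and we prove a matching lower bound for three of the four algorithms.

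## 1 Introduction

For a long time, the theory of multi-objective evolutionary algorithms (MOEAs) dealt mostly with simple algorithms such as the GSEMO, which store all non-dominated objective values they find [LTZ04]. Since the first analysis of the NSGA-II [ZD23], it has also covered the algorithms used in practice. Most results assume a population large enough to hold the Pareto front. For smaller populations, approximation guarantees on OneMinMax are known for the NSGA-II [ZD25], the NSGA-III [DZD25], and the SPEA2 [ADKL25]. Beyond two objectives, the NSGA-II provably struggles [TZD27].

For exponentially large fronts, the work closest to ours is by Li, Zhang, Zheng, and Doerr [LZZD25]. They proved that the NSGA-II with current crowding distance, the NSGA-III, the SMS-EMOA, and the SPEA2 compute an additive $\varepsilon$-approximation of the LargeFront benchmark $\mathrm{LF}'_\varepsilon$ in $O(Nn\log n)$ expected evaluations, for population sizes $N$ above a linear threshold. The GSEMO needs $2^{\Omega(n^{1/4})}$ evaluations [HN09]. Tu, Zheng, and Doerr [TZD26] then treated the same task for the MOEA/D with an unbounded external archive. They obtained a runtime of $\Theta(n\log^2 n)$, conditional on a high-probability event.

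Both analyses depend on a special feature of this task. At accuracy $\varepsilon$, the front consists of $n/2+1$ well-separated clusters, and a cluster, once found, is never lost. At a finer accuracy, or on a front without gaps, bounded populations do lose quality. This deterioration is well documented [LTDZ02, LKL11, BF14], and the losses can add up over time. The extension to general problem classes was left open in [LZZD25].

**Our contributions:** We bound the *speed* of deterioration on arbitrary problems $f:\{0,1\}^n\to[0,L]^2$. During $N$ evaluations, the NSGA-II with current crowding distance, the NSGA-III, and the SPEA2 (each with $N$ offspring per iteration) lose only $O(L/N)$ in each objective. The SMS-EMOA loses only $O(L/\sqrt N)$. For the NSGA-III, we assume that the ideal point estimate is initialized below the objective values.

We then prove a general approximation theorem for algorithms with such losses (Theorem 7). The general theorem of [LZZD25] is a loss-free, one-stage special case (Corollary 8). With $K=L/\delta$, we obtain the following guarantees (Theorems 9, 12, 14, 16, and 18).

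| Problem | Guarantee | Sufficient $N$ | Expected runtime |
|---|---|---|---|
| $\mathrm{LF}'_\varepsilon$, in [LZZD25] | error $\varepsilon$ | $O(n)$ | $O(Nn\log n)$ |
| $\mathrm{LF}'_\varepsilon$ | any error $\delta\in[2^{2-n/2}\varepsilon,\varepsilon]$ | $O(nK\log^2K)$ | $O(Nn\log K)$ |
| any two linear functions with weights in $[-w,w]$ | error $w/2+\delta$ | $O(nK\log K)$ | $O(Nn\log K)$ |
| any monotone submodular function with item costs in $[0,w]$ | value $(1-\frac1e)\mathrm{OPT}_B-\delta$ at cost $B+w+\delta$, for all budgets $B$ | $O(nK^3\log K)$ | $O(NnK\log K)$ |

For the SMS-EMOA, the population sizes in the last three rows have to be squared. No bound depends on the size of the Pareto front or requires integral weights. To our knowledge, these are the first guarantees of this kind for the four algorithms.

We also sharpen the picture for the first row. Its bound holds for the classic NSGA-II and, as conjectured in [LZZD25], for the steady-state NSGA-II (Theorem 12). Without crossover, it is tight for the SMS-EMOA, the SPEA2, and, under a common sorting convention, the NSGA-II (Theorem 20). With an archive as in [TZD26] and crossover, $O(n\log n)$ evaluations suffice (Proposition 21). Finally, we separate the popular MOEAs from the GSEMO by an $e^{\Omega(n)}$ lower bound on a linear instance (Theorem 19).

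Section 2 fixes the notation and the problems. Section 3 proves the general theorem, and Section 4 treats the four algorithms. Section 5 contains the lower bounds, and Section 6 discusses what remains open.

## 2 Preliminaries

### 2.1 Additive Approximation

We maximize $f=(f_1,f_2):\{0,1\}^n\to[0,L]^2$ with $n\ge4$. A point $y$ *weakly dominates* $x$ if $f(y)\ge f(x)$ componentwise. It *dominates* $x$ if also $f(y)\ne f(x)$. Populations are multisets, and runtimes count fitness evaluations.

**Definition 1** ([LTDZ02]). *We say that $y$ $\eta$-dominates $x$, and write $y\succeq_\eta x$, if $f_j(y)+\eta\ge f_j(x)$ for $j=1,2$. A population is an additive $\eta$-approximation if each $x\in\{0,1\}^n$ is $\eta$-dominated by one of its members.*

We write $x^{(i)}$ for $x$ with bit $i$ flipped, $[a..b]$ for the integers from $a$ to $b$, and $a_+=\max\{a,0\}$. We often use that for $a_i,b\ge0$,

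$$\sum_i\min\{a_i,b\}\ge\min\Big\{\sum_i a_i,\;b\Big\}.\tag{1}$$

### 2.2 The LargeFront Benchmark

**Definition 2** ([HN09]). *Let $n$ be even and $\varepsilon>0$. Call $k(x)=\sum_{i=1}^{n/2}x_i$ the level of $x$, and let $p(x)=\sum_{i=1}^{n/2}2^{-i}x_{n/2+i}$. A level $k$ is inner if $\min\{k,n/2-k\}\ge\sqrt n$, and outer otherwise. Then*

$$\mathrm{LF}'_\varepsilon(x)=\begin{cases}\varepsilon\,\big(2k(x)+p(x),\;n-2k(x)+1-2^{-n/2}-p(x)\big)&\text{on inner levels,}\\ \varepsilon\,\big(2k(x),\;n-2k(x)\big)&\text{on outer levels.}\end{cases}$$

For this function we take $L=n\varepsilon$. The following observation is essentially from [HN09].

**Lemma 3.** *On $\mathrm{LF}'_\varepsilon$, no point dominates another, and $y\succeq_\varepsilon x$ holds if and only if $k(y)=k(x)$.*

*Proof.* On level $k$ we have $f_1/\varepsilon\in[2k,2k+1)$ and $f_2/\varepsilon\in[n-2k,n-2k+1)$, and $f_1+f_2$ is constant. Both claims follow. ∎

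### 2.3 Three Approximation Tasks

We identify bit strings with subsets of $[1..n]$. A function $g$ is *monotone submodular* if the gains $g(x\cup\{i\})-g(x)$ are non-negative and do not increase when $x$ grows.

**Definition 4.** *Let $0<\delta\le L/2$ and $K=L/\delta$.*

- ***Task LF.*** *Here $f=\mathrm{LF}'_\varepsilon$ and $2^{2-n/2}\varepsilon\le\delta\le\varepsilon$. The goal is an additive $\delta$-approximation.*
- ***Task LIN.*** *Here $f_j(x)=a_{j,0}+\sum_{i=1}^na_{j,i}x_i$, with real weights $|a_{j,i}|\le w$ for $i\ge1$. The goal is an additive $(w/2+\delta)$-approximation.*
- ***Task SUB.*** *Here $f=(g,L-c)$, where $g$ is monotone submodular and $c(x)=\sum_ic_ix_i$ with real costs $c_i\in[0,w]$. The goal is a population that contains, for each $x\in\{0,1\}^n$, some $y$ with $g(y)\ge(1-1/e)g(x)-\delta$ and $c(y)\le c(x)+w+\delta$.*

After a shift, any two linear functions fit Task LIN with $L=nw$. The prefix bits of $\mathrm{LF}'_\varepsilon$ have weight $2\varepsilon$, so the error $w/2$ is the analogue of the accuracy $\varepsilon$ in [LZZD25].

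## 3 General Approximation Theorem

We work in the framework of [LZZD25]. Throughout, $p_c\in[0,1)$ is a constant and $\lambda=O(N)$. Mutation is either one-bit mutation or bit-wise mutation with rate $1/n$.

> **Algorithm 1: MOEA framework**
>
> 1. Sample a population $P_0$ of at most $N$ points uniformly at random.
> 2. For $t=0,1,2,\dots$:
>    - Create a multiset $Q_t$ of $\lambda$ independent offspring. With probability $1-p_c$, an offspring is a mutant of a uniformly chosen member of $P_t$. Otherwise it comes from any crossover procedure.
>    - Select a non-empty $P_{t+1}\subseteq R_t:=P_t\cup Q_t$ with $|P_{t+1}|\le N$.

An *epoch* consists of $\ell=\lceil N/\lambda\rceil$ consecutive iterations, so it takes between $N$ and $N+\lambda$ evaluations. Our condition on the survival selection limits what is lost within one epoch.

**Definition 5** (Property $\mathcal B$). *An MOEA has Property $\mathcal B(\eta)$ on $f$ if, for all $t$, all $x\in R_t$, and all $u\in[t+1..t+\ell]$, some $y\in P_u$ satisfies $y\succeq_\eta x$.*

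Our condition on the problem is that its goals can be reached in stages. In stage $j$, single bit flips reduce a potential $\Phi_j$ without increasing a second potential $\Psi_j$, which records the earlier progress that must be kept.

**Definition 6** (Route). *Let $\gamma\in(0,1]$, $H\ge1$, and $\eta,\omega\ge0$. An $(s,\gamma,H,\eta,\omega)$-route to a set $A\subseteq\{0,1\}^n$ consists of functions $\Phi_j:\{0,1\}^n\to[0,H]$ and $\Psi_j:\{0,1\}^n\to[0,\infty)$, $j\in[1..s]$, with the following properties.*

- **(R1)** *We have $\Psi_1=0$ and $\Psi_{j+1}\le\max\{\Psi_j,\Phi_j\}$ for $j<s$. If $\max\{\Psi_s(x),\Phi_s(x)\}<1$, then $x\in A$.*
- **(R2)** *Let $I_j(x)$ be the set of positions whose flip in $x$ increases neither $\Phi_j$ nor $\Psi_j$. For all $j$ and $x$,*
$$\sum_{i\in I_j(x)}\big(\Phi_j(x)-\Phi_j(x^{(i)})\big)\ge\gamma\,\big(\Phi_j(x)-\Psi_j(x)\big).$$
- **(R3)** *If $y\succeq_\eta x$, then $\Phi_j(y)\le\Phi_j(x)+\omega$ and $\Psi_j(y)\le\Psi_j(x)+\omega$ for all $j$.*

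**Theorem 7.** *Suppose that each of the sets $A_1,\dots,A_M$ has an $(s,\gamma,H,\eta,\omega)$-route, and that Algorithm 1 has Property $\mathcal B(\eta)$. Let $\rho\in(0,1)$, $q=(1-p_c)/e$, and*

$$G=\Big\lceil\frac{2n}{q\gamma}\ln\frac{2s^2MH}{\rho}\Big\rceil.$$

*If $4s\omega G\le1$, then from any state of the algorithm, the population $sG$ epochs later intersects all $M$ sets with probability at least $1-\rho$. If this condition holds for $\rho=1/2$, then the expected runtime until the population intersects all $M$ sets is at most $N+2sG(N+\lambda)$.*

The proof applies multiplicative drift [DJW12] to a sequence of individuals that need not be related by descent. When an individual disappears, we continue with one that nearly dominates it.

*Proof.* Fix one route and assign $G$ epochs to each of its stages. Consider stage $j$, and write $\Phi=\Phi_j$, $\Psi=\Psi_j$, and $b=(j-1)/s$. Suppose that the population at the start of the stage contains some $x_0$ with $\Psi(x_0)\le b$. We show that, with probability at least $1-\rho/(sM)$, the population at its end contains some $x_G$ with

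$$\max\{\Psi(x_G),\Phi(x_G)\}<b+1/s.\tag{2}$$

The first claim then follows from (R1) and a union bound over all stages and routes. The second follows by repeating the argument every $sG$ epochs.

*The sequence.* Let $x_\nu\in P_t$ be given, where $t$ is the first iteration of an epoch. For each $u\in[t..t+\ell-1]$, choose by a fixed rule some $y_u\in P_u$ with $y_u\succeq_\eta x_\nu$. This is possible by Property $\mathcal B(\eta)$. Call an offspring of iteration $u$ a *hit* if it is created from $y_u$ without crossover by flipping exactly one bit.

Given the past, each offspring is a hit with probability at least $q/N$. Hence the epoch contains a hit with probability at least $1-e^{-q}\ge q/2$.

If there is no hit, let $z=x_\nu$. Otherwise, let $y$ be the parent of the first hit and $i$ the flipped position. Let $z=y^{(i)}$ if $i\in I_j(y)$, and $z=y$ if not. In all cases, $z\in R_u$ for an iteration $u$ of the epoch. So we can choose $x_{\nu+1}\in P_{t+\ell}$ with $x_{\nu+1}\succeq_\eta z$. By (R3) and induction,

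$$\Psi(x_\nu)\le b+2\nu\omega.\tag{3}$$

*The drift.* Let $X_\nu=(\Phi(x_\nu)-b-2\nu\omega)_+$. Without a hit, (R3) gives $X_{\nu+1}\le X_\nu$.

Now condition on the history before some offspring is created, and on this offspring being the first hit. This fixes $y$, while $i$ is uniform on $[1..n]$. Let $Y=(\Phi(y)-b-(2\nu+1)\omega)_+$, so that $Y\le X_\nu$ by (R3). Let $\Delta_i=\Phi(y)-\Phi(y^{(i)})$ for $i\in I_j(y)$, and $\Delta_i=0$ otherwise.

By (3) and (R3), we have $\Psi(y)\le b+(2\nu+1)\omega$. Thus (R2) yields $\sum_i\Delta_i\ge\gamma Y$. By (R3) again,

$$X_{\nu+1}\le(Y-\Delta_i)_+=Y-\min\{\Delta_i,Y\}.$$

By (1), the average of the right side over $i$ is at most $(1-\gamma/n)Y\le(1-\gamma/n)X_\nu$. Together with the probability of a hit, this gives

$$E[X_{\nu+1}]\le\Big(1-\frac{q\gamma}{2n}\Big)E[X_\nu].$$

Since $X_0\le H$, Markov's inequality shows that $\Pr[X_G\ge\frac1{2s}]\le2sHe^{-q\gamma G/(2n)}\le\rho/(sM)$. If $X_G<\frac1{2s}$, then (2) follows from (3) and $2\omega G\le\frac1{2s}$. ∎

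Property $\mathcal A$ of [LZZD25] says that on $\mathrm{LF}'_\varepsilon$, every level present in $R_t$ is present in $P_{t+1}$. By Lemma 3, it is equivalent to $\mathcal B(\varepsilon)$. We thus recover their general theorem.

**Corollary 8** ([LZZD25, Theorem 7]). *With Property $\mathcal A$, Algorithm 1 finds an additive $\varepsilon$-approximation of $\mathrm{LF}'_\varepsilon$ in expected runtime $O(Nn\log n)$.*

*Proof.* By Lemma 3, $\Phi_1(x)=|k(x)-k|$ defines a $(1,1,n,\varepsilon,0)$-route to level $k$. Apply Theorem 7 to the $n/2+1$ levels. ∎

Allowing $\omega>0$ and several stages gives the following.

**Theorem 9.** *There is a constant $\kappa\in(0,1]$, depending only on $p_c$, such that Algorithm 1 with Property $\mathcal B(\eta^*)$ solves each task of Definition 4 in expected runtime $O(NT)$, where $\eta^*$ and $T$ are as follows.*

| Task | $\eta^*$ | $T$ |
|---|---|---|
| LF | $\kappa\delta/(n\ln^2K)$ | $n\ln K$ |
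| LIN | $\kappa\delta/(n\ln K)$ | $n\ln K$ |
| SUB | $\kappa\delta/(nK^2\ln K)$ | $nK\ln K$ |

*Proof.* Let $\eta=\eta^*$ and $\rho=1/2$. For each task, we give target sets such that any population meeting all of them solves the task. We construct routes to them with $s\le3$, $G=O(T)$, and $\omega=O(\kappa/T)$, where the implicit constants do not depend on $\kappa$. For small $\kappa$, Theorem 7 then applies.

**Task LF.** Let $m=\lceil\log_2(\varepsilon/\delta)\rceil\le n/2-2$. Each outer level is one target. Each inner level is split into $2^m$ targets according to the first $m$ bits of the second half of the string. Points in the same target $\delta$-dominate each other, and there are $M\le2K$ targets.

Fix a target on level $k$, and let $\Phi_1(x)=|k(x)-k|$. If $k$ is inner and $k(x)=k$, let $h(x)$ be the number of the $m$ prescribed bits that are wrong in $x$, and set

$$\chi(x)=\min\{1,\,4\,\mathrm{dist}(2^mp(x),\mathbb Z)\},\qquad\Phi_2(x)=2(1-\chi(x)),\qquad\Phi_3(x)=2\chi(x)h(x).$$

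In all other cases let $\Phi_2(x)=\Phi_3(x)=0$. Let $\Psi_2=\Phi_1$ and $\Psi_3=\max\{\Phi_1,\Phi_2\}$. The second stage moves $p(x)$ away from the multiples of $2^{-m}$, where a tiny loss could change the leading bits.

For (R1), suppose that all three $\Phi_j(x)$ are below $1$. Then $k(x)=k$. If $k$ is inner, then also $\chi(x)>1/2$, and hence $h(x)=0$.

Condition (R2) holds with $\gamma=1$:

1. At least $\Phi_1(x)$ flips reduce $\Phi_1$ by one.
2. If $\Phi_2(x)>0$, the fractional part of $2^mp(x)$ is below $1/4$ or above $3/4$. Flipping bit $m+2$ of the second half moves it into $[1/4,3/4]$. This makes $\Phi_2$ zero and keeps the level.
3. If $\Phi_3(x)>0$, flipping any of the $h(x)$ wrong bits changes $2^mp(x)$ by an integer. This keeps $\chi$ and the level, and it reduces $\Phi_3$ by $2\chi(x)$.

For (R3), let $y\succeq_\eta x$. As $\eta\le\varepsilon$, both points lie on the same level. If this level is inner, then $|p(y)-p(x)|\le\eta/\varepsilon$. As a function of $p\in[0,1)$, the count $h$ changes only at multiples of $2^{-m}$, where $\chi$ vanishes. So $\Phi_2$ and $\Phi_3$ are continuous piecewise linear functions of $p$ with slopes at most $8(m+1)2^m$ in absolute value.

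We can therefore take $\omega=16(m+1)\eta/\delta$ and $H=n\le K$. Since $m+1=O(\log K)$, these parameters are as required.

**Task LIN.** Let $\theta=\delta/2$, and let $Z$ be the convex hull of all objective vectors. For each interval $[i\theta,(i+1)\theta)$ that contains a value of $f_1$, take an objective vector with first coordinate in this interval and largest second coordinate. Then take a componentwise maximal point $v$ of $Z$ above this vector. The target for $v$ is

$$\{y: f_j(y)\ge v_j-w/2-\theta\text{ for }j=1,2\}.$$

Meeting these $M\le2K+1$ targets solves the task.

Fix $v$. Separating $Z$ from $v+\mathbb R_{>0}^2$ gives a vector $\alpha\ge0$ with $\alpha_1+\alpha_2=1$ such that

$$r(x):=\alpha\cdot(v-f(x))\ge0\quad\text{for all }x.$$

By symmetry, assume $\alpha_1\ge\alpha_2$. The point $v$ is a convex combination of vectors $f(x)$ with $r(x)=0$. Hence for $j=1,2$ there is a string $z^j$ with $r(z^j)=0$ and $f_j(z^j)\ge v_j$. Let $d_j(x)=(v_j-w/2-f_j(x))_+$, and set

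$$\Phi_1=2r/\theta,\qquad\Phi_2=d_2/\theta,\qquad\Phi_3=d_1/\theta,\qquad\Psi_2=\Phi_1,\qquad\Psi_3=\max\{\Phi_1,\Phi_2\}.$$

Then (R1) and (R3) hold with $H=4K$ and $\omega=4\eta/\delta$.

To verify (R2) with $\gamma=1$, consider the single flips in $x$ at positions where $x$ differs from $z^j$. Since $z^j$ minimizes the linear function $r$, none of these flips increases $r$, and their decreases of $r$ add up to $r(x)$. This settles stage 1.

Their changes of $f_j$ add up to $f_j(z^j)-f_j(x)\ge v_j-f_j(x)$. By (1), those that increase $f_j$ thus give decreases of $d_j$ adding up to at least $d_j(x)$. For $j=2$, this settles stage 2.

For $j=1$, it settles stage 3 when $f_2(x)\ge v_2+w/2$, because then $d_2$ vanishes at $x$ and at all its neighbors. If instead $f_2(x)<v_2+w/2$, then

$$\alpha_1(v_1-f_1(x))=r(x)+\alpha_2(f_2(x)-v_2)\le r(x)+\alpha_1w/2.$$

As $\alpha_1\ge1/2$, we get $d_1(x)\le2r(x)$. So $\Phi_3(x)\le\Psi_3(x)$, and (R2) is trivial.

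**Task SUB.** We adapt the classic analysis of the greedy rule that adds items by gain per cost [Wol82, KMN99]. Let $\theta=\delta/3$. For each $B\in\{0,\theta,\dots,\lceil L/\theta\rceil\theta\}$, let $z$ maximize $g$ subject to $c(z)\le B$, and put $g^*=g(z)$ and $B'=B+\theta$. The target for $B$ is

$$\{y: g(y)\ge(1-1/e)g^*-\theta,\;\;c(y)\le B'+w+\theta\}.$$

Rounding $c(x)$ up to the next such $B$ shows that meeting these $M\le3K+2$ targets solves the task.

Let $D(x)=g^*-g(x)$ and $J(x)=D(x)-g^*e^{-c(x)/B'}$. We use two stages, with

$$\Phi_1=\frac{Lc}{\theta^2},\qquad\Psi_2=\frac{\max\{0,\;J,\;c-B'-w\}}{\theta},\qquad\Phi_2=\frac{(D-g^*/e)_+}{\theta}.$$

We have $J\le g^*(1-e^{-c/B'})\le Lc/\theta$ and $L\ge\theta$. Thus $\Psi_2\le\Phi_1$, and (R1) follows. Since $J$ increases in $c$ with slope at most $L/\theta$, condition (R3) holds with $\omega=2L\eta/\theta^2=18K\eta/\delta$. We can take $H=9K^2$.

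We verify (R2) with $\gamma=1/(9K)$, which is at most $\theta/B'$. In stage 1, the decreases from removing single items add up to $\Phi_1(x)$.

In stage 2, there is nothing to show if $\Phi_2(x)=0$. The same is true if $c(x)\ge B'$, since then $\Phi_2(x)\le\Psi_2(x)$. Otherwise $D(x)>0$ and $c(x)<B'$. For $i\in z\setminus x$, let $\Delta_i=g(x^{(i)})-g(x)$, and call $i$ *good* if $\Delta_i\ge D(x)c_i/B'$.

Monotonicity and submodularity give $\sum_{i\in z\setminus x}\Delta_i\ge D(x)$. The items that are not good contribute at most $D(x)B/B'$ to this sum. So the good items contribute at least $D(x)\theta/B'\ge\gamma D(x)$. For a good item $i$, we have $c(x^{(i)})\le B'+w$ and

$$J(x^{(i)})\le D(x)(1-c_i/B')-g^*e^{-c(x)/B'}e^{-c_i/B'}\le e^{-c_i/B'}J(x).$$

Hence adding $i$ does not increase $\Psi_2$. It reduces $\theta\Phi_2$ by $\min\{\Delta_i,\theta\Phi_2(x)\}$. Now (R2) follows from (1) and $D(x)\ge\theta\Phi_2(x)$. ∎

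## 4 Approximation Guarantees for Popular MOEAs

We now establish Property $\mathcal B$ for the four algorithms, with no assumption on $f:\{0,1\}^n\to[0,L]^2$. From here on $|P_t|=N\ge4$, and $\eta^*$ and $T$ are as in Theorem 9.

Let $F$ be the multiset of non-dominated members of $R_t$. Every member of $R_t$ is weakly dominated by a member of $F$. If $|F|\le N$, all four algorithms keep $F$ and thus lose nothing. In the proofs we therefore assume $|F|>N$, in which case they all select $P_{t+1}\subseteq F$. The distinct objective vectors of $F$ form a *chain*, along which $f_1$ strictly increases and $f_2$ strictly decreases.

An algorithm has *one-step loss at most $\eta$* if every $x\in R_t$ is always $\eta$-dominated by a member of $P_{t+1}$. This implies $\mathcal B(\ell\eta)$. On $\mathrm{LF}'_\varepsilon$, one-step loss at most $\varepsilon$ is Property $\mathcal A$.

### 4.1 NSGA-II

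The NSGA-II [DPAM02] sorts $F$ by each objective. The first and last individual of each sorting get infinite crowding distance. Every other individual gets, summed over both objectives, the difference between the values of its two neighbors divided by the range of that objective in $F$.

The *classic* NSGA-II has $\lambda=N$ and keeps $N$ individuals with largest crowding distance. The variant with *current crowding distance* [KD06] also has $\lambda=N$, but removes one individual with smallest distance at a time and then updates the distances. The *steady-state* variant has $\lambda=1$. The counting argument in the next proof is due to Zheng and Doerr [ZD25], who used it on OneMinMax.

**Lemma 10.** *The NSGA-II with current crowding distance and the steady-state NSGA-II have one-step loss at most $2L/(N-3)$.*

*Proof.* We may assume that the chain has at least two vectors. At most four individuals have infinite crowding distance, and the finite distances add up to at most $4$. Thus each removed individual has crowding distance at most $4/(N-3)$. In particular, both ends of the chain survive.

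Suppose that a vector $u$ of the chain is lost. Let $a$ and $b$ be the nearest surviving vectors before and after it. When the last individual strictly between $a$ and $b$ was removed, its neighbors in both sortings had the vectors $a$ and $b$. Both ranges are at most $L$, so

$$(b_1-a_1)+(a_2-b_2)\le\frac{4L}{N-3}.\tag{4}$$

Hence $u_1-a_1$ or $u_2-b_2$ is at most $2L/(N-3)$. Since $a_2>u_2$ and $b_1>u_1$, the claim follows. ∎

The classic variant can delete a whole dense region at once [ZD25]. On $\mathrm{LF}'_\varepsilon$, however, the gaps between the levels protect it.

**Lemma 11.** *For $N\ge4n+4$, the classic NSGA-II has Property $\mathcal A$ on $\mathrm{LF}'_\varepsilon$.*

*Proof.* By Lemma 3, $F=R_t$. Consider the last individual of some level in the $f_1$-sorting. Either its crowding distance is infinite, or the $f_1$-values of its neighbors differ by more than $\varepsilon$. In both cases its crowding distance exceeds $\varepsilon/L=1/n$. By the counting above, fewer than $4n+4$ individuals have such a distance, so all of them survive. ∎

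Theorem 9 and Corollary 8 now give the following.

**Theorem 12.** *If $N\ge2L/\eta^*+3$, the NSGA-II with current crowding distance solves each task of Definition 4 in expected runtime $O(NT)$. Moreover, the classic NSGA-II with $N\ge4n+4$ and the steady-state NSGA-II with $N\ge2n+3$ find an additive $\varepsilon$-approximation of $\mathrm{LF}'_\varepsilon$ in expected runtime $O(Nn\log n)$.*

### 4.2 NSGA-III

The NSGA-III [DJ14] has $\lambda=N$ and uses $N_r$ evenly spaced reference points on the segment from $(0,1)$ to $(1,0)$. It normalizes objective $j$ to $(f_j-z_j^*)/(z_j^{\mathrm{nad}}-z_j^*)$ and associates each individual with the nearest ray through a reference point. It then repeatedly selects an individual from a ray that has remaining candidates and, among these rays, has received the fewest selections. So for $N\ge N_r$, every ray associated with a member of $F$ keeps one.

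We use the normalization of [BDR19] as stated in [LZZD25, Algorithm 4]. There, $z^*_j$ is a running minimum of $f_j$. The value $z_j^{\mathrm{nad}}$ is either an observed value of $f_j$, or an intercept between a positive threshold and the largest observed value. We only need that $z_j^{\mathrm{nad}}\in[0,L]$.

We make one change: **the running minimum is initialized to $z^*=(-L,-L)$**, where it then stays. This resembles the choice of the reference point of the SMS-EMOA. It keeps the normalized vectors away from the axes, where distant incomparable vectors can share a ray. Unlike [LZZD25], we need no condition on the size of the threshold.

**Lemma 13.** *For $N\ge N_r\ge2$, this NSGA-III has one-step loss at most $80L/(N_r-1)$.*

*Proof.* The denominators of the normalization lie in $[L,2L]$, so all normalized vectors lie in $[1/2,2]^2$. Let $x\in F$, and let $y\in F$ be a survivor associated with the same ray. Denote their normalized vectors by $a$ and $b$, and write $\pi(a)=a_1/(a_1+a_2)$.

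The nearest ray to a vector is one of the two rays enclosing it. Hence $|\pi(a)-\pi(b)|\le2/(N_r-1)$. Suppose that $f_1(x)>f_1(y)$. Then $a_2<b_2$, and therefore

$$\pi(a)-\pi(b)=\frac{a_1b_2-a_2b_1}{(a_1+a_2)(b_1+b_2)}\ge\frac{a_1-b_1}{a_1+a_2}\cdot\frac{b_2}{b_1+b_2}\ge\frac{a_1-b_1}{20}\ge\frac{f_1(x)-f_1(y)}{40L}.$$

This bounds the loss in $f_1$. The argument for $f_2$ is symmetric. ∎

With Theorem 9, we obtain the following.

**Theorem 14.** *If $N\ge N_r\ge80L/\eta^*+1$ and $z^*$ is initialized to $(-L,-L)$, the NSGA-III solves each task of Definition 4 in expected runtime $O(NT)$.*

### 4.3 SMS-EMOA

The SMS-EMOA [BNE07] has $\lambda=1$. If $F=R_t$, it removes an individual with smallest *hypervolume contribution*. This is the area above a reference point $r$ that only this individual dominates.

An epoch now has $N$ steps, so a one-step loss of order $L/N$ would give no useful bound. Instead, we add up the lost *area*. That the smallest contribution is of order $(L/N)^2$ was observed by Bringmann and Friedrich [BF13].

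**Lemma 15.** *Let $N\ge10$ and $\eta\ge3L/\sqrt N$. Then the SMS-EMOA with $r\le(-\eta,-\eta)$ and the steady-state NSGA-II have Property $\mathcal B(\eta)$.*

*Proof.* For a population $S$, let $U(S)$ be the set of all $z\in[-\eta,\infty)^2$ with $z\le f(x)$ for some $x\in S$. We first show that $U(R_t)\setminus U(P_{t+1})$ has area at most $4L^2/(N-3)^2$.

For the steady-state NSGA-II, this set is empty or a rectangle whose side lengths add up to at most $4L/(N-3)$, by (4). The bound follows.

For the SMS-EMOA, let $u^0,\dots,u^N$ be the vectors of $F$, with repetitions, in order of non-decreasing $f_1$. For $i\in[1..N-1]$, the contribution of $u^i$ is $C_i=(u_1^i-u_1^{i-1})(u_2^i-u_2^{i+1})$. The Cauchy–Schwarz inequality gives $\sum_{i=1}^{N-1}\sqrt{C_i}\le L$. So the smallest contribution, which bounds the lost area, is at most $L^2/(N-1)^2$.

Since $P_i\subseteq R_i$ for all $i$, it follows that for $t<t'\le t+N$, the set $U(R_t)\setminus U(P_{t'})$ has area at most

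$$\frac{4NL^2}{(N-3)^2}<\frac{9L^2}{N}\le\eta^2.$$

If no member of $P_{t'}$ $\eta$-dominated some $x\in R_t$, then this set would contain the square $f(x)-[0,\eta]^2$. This is a contradiction. ∎

Theorem 9 now yields the following.

**Theorem 16.** *If $N\ge\max\{10,9(L/\eta^*)^2\}$, the SMS-EMOA with $r\le(-\eta^*,-\eta^*)$ and the steady-state NSGA-II solve each task of Definition 4 in expected runtime $O(NT)$.*

### 4.4 SPEA2

The SPEA2 [ZLT01] truncates $F$ one individual at a time. Let $\sigma_u^i$ be the Euclidean distance, in objective space, from $u$ to its $i$-th nearest remaining neighbor. The algorithm removes an individual with lexicographically smallest $(\sigma_u^1,\sigma_u^2,\dots)$.

A removed individual has a close neighbor, but this neighbor may be removed next, and so on. We show that the tie-breaking by $\sigma^2$ prevents such a sequence from traveling far.

**Lemma 17.** *The SPEA2 keeps both ends of the chain and has one-step loss at most $4L/N$.*

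*Proof.* Duplicate vectors are removed first, at no loss. So assume that all remaining vectors are distinct, and let $d$ denote the Euclidean distance. Distances from a fixed vector strictly increase as we move away from it along the chain.

A *gap* is the space between two consecutive remaining vectors, and its length is their distance. We add a gap of infinite length beyond each end. A gap is *short* if its length is at most $\tau=2L/N$, and *long* otherwise. Removals merge gaps and only make them longer.

Before each removal there are at least $N$ finite gaps, of total length at most $2L$. Hence the removed vector $u$ and a nearest neighbor $v$ of $u$ enclose a shortest gap, and this gap is short. Let $a$ be the other neighbor of $u$, and $b$ the other neighbor of $v$, where a missing neighbor is at infinite distance. We claim that

$$d(a,u)\le d(v,b).\tag{5}$$

Otherwise $b$ exists, and $\sigma_u^2=\min\{d(a,u),d(u,b)\}>d(v,b)\ge\sigma_v^2$. Since $\sigma_u^1=\sigma_v^1$, this contradicts the choice of $u$. By (5), an end of the chain is never removed.

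Now consider a removed vector $x$. If it lies in a short gap when the truncation ends, then a survivor is within distance $\tau$. Otherwise, consider the removal after which $x$ first lies in a long gap. Either $x$ is the vector removed in this step, or it previously lay in one of the two merged gaps, which was then short. In both cases, $x$ is within distance $\tau$ of an endpoint $u$ of the new long gap.

If $u$ survives, we are done. If $u$ is removed later, its gap on the side of $x$ is still long. So its nearest neighbor $v$ lies on the other side, at distance at most $\tau$. By (5), the gap beyond $v$ is long as well. After the removal of $u$, both gaps at $v$ are long, so $v$ is never removed. Finally, $d(x,v)\le2\tau$. ∎

For $\lambda\le N$ we have $\ell\le2N/\lambda$, so the SPEA2 has Property $\mathcal B(8L/\lambda)$. Theorem 9 gives the following.

**Theorem 18.** *If $N\ge\lambda\ge8L/\eta^*$, the SPEA2 solves each task of Definition 4 in expected runtime $O(NT)$.*

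## 5 Lower Bounds and the Role of Archives

The GSEMO starts with one random point and repeatedly applies bit-wise mutation to a uniformly chosen member of its population. It keeps one individual for each non-dominated objective vector found. Consider the linear instance

$$f_1(x)=\sum_{i=1}^n(1+2^{-i})x_i,\qquad f_2(x)=\sum_{i=1}^n(1+2^{-i})(1-x_i).$$

Task LIN with $w=3/2$, $\delta=1/4$, and $L=n+1$ shows that the four algorithms of Section 4 find an additive $1$-approximation in polynomial expected runtime. For the NSGA-II, NSGA-III, and SPEA2, the bound is $O(n^3\log^2n)$.

**Theorem 19.** *On this instance, the GSEMO finds an additive $(n/4)$-approximation within $e^{n/16}$ evaluations with probability at most $e^{-n/16}$.*

*Proof.* The function $f_1$ is injective and $f_1+f_2$ is constant. So the population is the set of all points evaluated so far. The law of this process is invariant under XOR with any fixed string. Hence each evaluated point is uniformly distributed.

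A point that $(n/4)$-dominates $1^n$ has at most $n/4$ zeros. By Hoeffding's inequality, a uniform point has this property with probability at most $e^{-n/8}$. A union bound completes the proof. ∎

Next we show that the runtime $O(Nn\log n)$ on $\mathrm{LF}'_\varepsilon$ cannot be improved in general. A bound of the same order for the NSGA-II on OneMinMax is due to Doerr and Qu [DQ23].

**Theorem 20.** *Let $p_c=0$ and $4\le N\le2^{\sqrt n}$. Consider the SPEA2, the SMS-EMOA with $r_1,r_2<0$, or any of the three NSGA-II variants with its two sortings being the reverse of each other. For every $\delta\le\varepsilon$, the expected runtime to find an additive $\delta$-approximation of $\mathrm{LF}'_\varepsilon$ is $\Omega(Nn\log n)$.*

*Proof.* With probability at least $1-2Ne^{-n/16}-N^22^{-n/2}=1-o(1)$, the initial individuals have levels in $[n/8,3n/8]$ and pairwise different second halves. We condition on this event. For large $n$, their objective vectors are then distinct.

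We claim that no vector ever occurs more than twice in $P_t$. The SMS-EMOA and the SPEA2 remove duplicates first, so they always keep $N$ distinct vectors. In the NSGA-II, exactly the first and the last copy of each vector have positive crowding distance. By induction, $R_t$ contains at least $N$ such individuals, so all other copies are removed. In particular, each outer level holds at most two individuals.

Let $d(x)=n/2-k(x)$. Let $X$ be the minimum of $\lfloor\sqrt n/2\rfloor$ and all values $d(x)$ of points evaluated so far. Initially $X=\lfloor\sqrt n/2\rfloor$, and by Lemma 3 the goal requires $X=0$.

Suppose that $X=d\ge1$, and let $i\in[1..d]$. A parent $x$ with $d(x)=d+j$ yields an offspring $y$ with $d(y)\le d-i$ with probability at most

$$\binom{d+j}{i+j}n^{-(i+j)}\le\frac1{(i+j)!}\Big(\frac{d+j}n\Big)^{i+j}.$$

The probability of choosing a parent with $d+j<\sqrt n$ and making such progress is therefore at most

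$$\frac2N\sum_{j\ge0}\frac{d+j}n\,n^{-(i+j-1)/2}=O\Big(\frac d{Nn}\,n^{-(i-1)/2}\Big).$$

All other parents have $j\ge\sqrt n/2$ and succeed with probability $2^{-\Omega(\sqrt n\log n)}$.

We use the potential $\sum_{a=1}^X1/a$. Its expected decrease per offspring is

$$\sum_{i=1}^d\frac{\Pr[X\text{ drops by at least }i]}{d-i+1}.$$

Since $1/(d-i+1)\le i/d$ and $N\le2^{\sqrt n}$, this is $O(1/(Nn))$. The potential starts at $\Omega(\log n)$ and must reach $0$. By the additive drift theorem [HY01], the expected time is at least the initial potential divided by this bound on the drift, which is $\Omega(Nn\log n)$. ∎

For these algorithms, our runtime for Task LF is thus tight whenever $\varepsilon/\delta$ and $N$ are polynomial in $n$.

The smaller runtime $\Theta(n\log^2n)$ of the MOEA/D [TZD26] refers to a different model, in which the approximation is collected in an unbounded archive of non-dominated points. In that model, an argument of Bian, Ren, Li, and Qian [BRLQ24] for OneMinMax carries over and gives a better bound.

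**Proposition 21.** *Let $N\ge4$ and $p_c\in(0,1)$ be constants. Consider the NSGA-II or the SPEA2, using one-point crossover of two uniformly chosen parents followed by bit-wise mutation. After $O(n\log n)$ expected evaluations, an external archive is an additive $\varepsilon$-approximation of $\mathrm{LF}'_\varepsilon$.*

*Proof.* Both algorithms keep the ends of the chain. If the highest level is $n/2-d$, each offspring exceeds it with probability at least $qd/(Nn)$. The analogous bound holds for the lowest level. So after $O(n\log n)$ expected evaluations, levels $0$ and $n/2$ are present for good.

From then on, for each $k\in[1..n/2-1]$, an offspring has level $k$ with probability at least $p_c/(4N^2n)$. It suffices to choose parents from levels $n/2$ and $0$, cut after position $k$, and flip no bit. The coupon collector bound and Lemma 3 complete the proof. ∎

## 6 Conclusion and Discussion

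The approximation ability of popular MOEAs does not depend on a front whose parts can never be lost. On every bi-objective problem, their secondary selection criteria make losses slow. With a polynomially large population, the progress from mutation outweighs these losses on LargeFront at fine accuracies, on all linear problems, and on monotone submodular problems with real costs. The GSEMO loses nothing, yet it fails already on a linear instance.

Three limitations remain. First, our population sizes for the new tasks are polynomially larger than the $O(L/\delta)$ points needed to represent an approximation. We do not know whether this gap is necessary. Second, the general result for the NSGA-III uses a shifted ideal point. Third, for the classic NSGA-II we treat only the accuracy $\varepsilon$ on $\mathrm{LF}'_\varepsilon$. Whether it approximates fronts without gaps in polynomial time is an interesting open question.

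## References

[ADKL25] Y. Alghouass, B. Doerr, M. S. Krejca, and M. Lagmah. Proven approximation guarantees in multi-objective optimization: SPEA2 beats NSGA-II. In *IJCAI*, 2025.

[BDR19] J. Blank, K. Deb, and P. C. Roy. Investigating the normalization procedure of NSGA-III. In *EMO*, 2019.

[BF13] K. Bringmann and T. Friedrich. Approximation quality of the hypervolume indicator. *Artificial Intelligence*, 195, 2013.

[BF14] K. Bringmann and T. Friedrich. Convergence of hypervolume-based archiving algorithms. *IEEE Transactions on Evolutionary Computation*, 18, 2014.

[BNE07] N. Beume, B. Naujoks, and M. Emmerich. SMS-EMOA: Multiobjective selection based on dominated hypervolume. *European Journal of Operational Research*, 181, 2007.

[BRLQ24] C. Bian, S. Ren, M. Li, and C. Qian. An archive can bring provable speed-ups in multi-objective evolutionary algorithms. In *IJCAI*, 2024.

[DJ14] K. Deb and H. Jain. An evolutionary many-objective optimization algorithm using reference-point-based nondominated sorting approach, part I. *IEEE Transactions on Evolutionary Computation*, 18, 2014.

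[DJW12] B. Doerr, D. Johannsen, and C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64, 2012.

[DPAM02] K. Deb, A. Pratap, S. Agarwal, and T. Meyarivan. A fast and elitist multiobjective genetic algorithm: NSGA-II. *IEEE Transactions on Evolutionary Computation*, 6, 2002.

[DQ23] B. Doerr and Z. Qu. From understanding the population dynamics of the NSGA-II to the first proven lower bounds. In *AAAI*, 2023.

[DZD25] R. Deng, W. Zheng, and B. Doerr. The first theoretical approximation guarantees for the non-dominated sorting genetic algorithm III (NSGA-III). In *IJCAI*, 2025.

[HN09] C. Horoba and F. Neumann. Additive approximations of Pareto-optimal sets by evolutionary multi-objective algorithms. In *FOGA*, 2009.

[HY01] J. He and X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 127, 2001.

[KD06] S. Kukkonen and K. Deb. Improved pruning of non-dominated solutions based on crowding distance for bi-objective optimization problems. In *CEC*, 2006.

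[KMN99] S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Information Processing Letters*, 70, 1999.

[LKL11] M. López-Ibáñez, J. Knowles, and M. Laumanns. On sequential online archiving of objective vectors. In *EMO*, 2011.

[LTDZ02] M. Laumanns, L. Thiele, K. Deb, and E. Zitzler. Combining convergence and diversity in evolutionary multiobjective optimization. *Evolutionary Computation*, 10, 2002.

[LTZ04] M. Laumanns, L. Thiele, and E. Zitzler. Running time analysis of multiobjective evolutionary algorithms on pseudo-Boolean functions. *IEEE Transactions on Evolutionary Computation*, 8, 2004.

[LZZD25] M. Li, Q. Zhang, W. Zheng, and B. Doerr. Why popular MOEAs are popular: Proven advantages in approximating the Pareto front. In *NeurIPS*, 2025.

[TZD26] J. Tu, W. Zheng, and B. Doerr. Proven approximation guarantees for the MOEA/D multi-objective optimizer. arXiv:2612.13169.

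[TZD27] J. Tu, W. Zheng, and B. Doerr. The NSGA-II struggles to approximate Pareto fronts beyond two objectives. arXiv:2612.46421.

[Wol82] L. A. Wolsey. Maximising real-valued submodular functions: Primal and dual heuristics for location problems. *Mathematics of Operations Research*, 7, 1982.

[ZD23] W. Zheng and B. Doerr. Mathematical runtime analysis for the non-dominated sorting genetic algorithm II (NSGA-II). *Artificial Intelligence*, 325, 2023.

[ZD25] W. Zheng and B. Doerr. Approximation guarantees for the non-dominated sorting genetic algorithm II (NSGA-II). *IEEE Transactions on Evolutionary Computation*, 29, 2025.

[ZLT01] E. Zitzler, M. Laumanns, and L. Thiele. SPEA2: Improving the strength Pareto evolutionary algorithm. TIK Report 103, 2001.
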